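\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\aff}{\operatorname{aff}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Exact Worst-Case Rate of Gearhart--Koshy Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gearhart--Koshy acceleration adds an exact line search to the method of cyclic projections. For $n$ affine subspaces, its standard error bound guarantees only the rate $c$ which the Friedrichs angles already give for the unaccelerated method. This work replaces $c$ by an explicit number $\rho_n(c)<c$, for every $n\geq2$ and $c\in(0,1)$, when the iteration starts in the last subspace. The new rate is attained by $n$ planes in $\mathbb{R}^4$. From an arbitrary starting point, the rate is at most $\rho_{n+1}(c)<c$. We also find the exact worst-case rate of the unaccelerated method, which lies strictly between $\rho_n(c)$ and $c$.
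\end{abstract}

\noindent\textbf{Keywords:} cyclic projections, acceleration schemes, Friedrichs angle, numerical range

\section{Introduction}
Let $\Hilbert$ be a real Hilbert space, let $n\geq2$, and let $M_1,\dots,M_n$ be closed affine subspaces of $\Hilbert$ whose intersection $M$ is nonempty. We are concerned with computing $P_M(x_0)$, the point of $M$ nearest to a given $x_0\in\Hilbert$, from the projectors onto the individual sets. The \emph{method of cyclic projections} does so by iterating the operator $Q:=Q_n$, where
\[
 Q_0:=I,\qquad Q_i:=P_{M_i}\cdots P_{M_1}\quad(1\leq i\leq n).
\]
Its speed is usually described by means of angles. For closed linear subspaces $A$ and $B$, the cosine of their \emph{Friedrichs angle} is
\[
 c(A,B):=\sup\bigl\{|\langle a,b\rangle| : a\in A\cap(A\cap B)^\perp,\ b\in B\cap(A\cap B)^\perp,\ \|a\|\leq1,\ \|b\|\leq1\bigr\}.
\]
Write $M_i'$ and $M'$ for the linear subspaces parallel to $M_i$ and $M$. We call
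\begin{equation}\label{eq:c}
 c:=\Bigl(1-\prod_{i=1}^{n-1}(1-c_i^2)\Bigr)^{1/2},\quad\text{where}\quad c_i:=c\Bigl(M_i',\bigcap_{j>i}M_j'\Bigr),
\end{equation}
the \emph{angle constant} of $M_1,\dots,M_n$. The classical estimate is due to Smith, Solmon \& Wagner~\cite{SSW}.

\begin{theorem}[{\cite[Corollary~9.34]{D}}]\label{th:ssw}
For all $x_0\in\Hilbert$ and $k\in\mathbb{N}$,
\[
 \|Q^k(x_0)-P_M(x_0)\|\leq c^k\|x_0-P_M(x_0)\|.
\]
\end{theorem}

Following Gubin, Polyak \& Raik~\cite{GPR}, Gearhart \& Koshy~\cite{GK} considered moving from $x_k$ to the best point on the line through $x_k$ and $Q(x_k)$. Tam~\cite{T} found a formula for the step size which can be evaluated for affine subspaces without knowing any point of $M$. This gives Algorithm~\ref{a:gk}.

\begin{algorithm}[ht]
\caption{Gearhart--Koshy acceleration with the step size of \cite{T}.}\label{a:gk}
\textbf{Initialisation.} Choose $x_0\in\Hilbert$.\\
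\For{$k=0,1,2,\dots$}{
1.~If $Q(x_k)=x_k$, put $t_k:=1$. Otherwise, put
\[
 t_k:=\frac12+\frac{\sum_{i=1}^n\|Q_{i-1}(x_k)-Q_i(x_k)\|^2}{2\|x_k-Q(x_k)\|^2}.
\]

2.~Put $x_{k+1}:=x_k+t_k\bigl(Q(x_k)-x_k\bigr)$.
}
\end{algorithm}

\begin{theorem}[{Tam \cite[Lemma~4.1 and Theorem~4.1]{T}}]\label{th:tam}
In Algorithm~\ref{a:gk}, $x_{k+1}$ is the point of $\aff\{x_k,Q(x_k)\}$ nearest to $P_M(x_0)$. Moreover, there are numbers $f_i\in[0,1]$ such that
\[
 \|x_k-P_M(x_0)\|\leq c^k\Bigl(\prod_{i=1}^kf_i\Bigr)\|x_0-P_M(x_0)\|\quad\forall k\in\mathbb{N}.
\]
\end{theorem}

The factors $f_i$ depend on the iterates and may equal $1$, so the rate guaranteed by Theorem~\ref{th:tam} is still $c$. More is known in the presence of self-adjointness. For $n=2$ and $x_0\in M_2$, the scheme is at least as fast as cyclic projections~\cite{BDHP}. In Euclidean space, its rate in this case was expressed through principal angles by Bauschke et al.~\cite{BBNPW} and Bello-Cruz~\cite{B}, and the worst value for a given $c$ is $c^2/(2-c^2)$. For $n\geq3$, by contrast, Bauschke, Deutsch, Hundal \& Park~\cite{BDHP} showed that the line search can slow the method down. Rieger~\cite{R} enlarged the search space by earlier iterates. With full memory this is a Krylov subspace method, for which Hegland \& Rieger~\cite{HR} proved a bound of conjugate gradient type in the self-adjoint case. Without self-adjointness, Wang, Sun, Han \& Xie~\cite{WSHX} obtained contraction factors for any length of memory. These again depend on the iterates, and their a priori bound is the norm of the linear part of $Q$ on $(M')^\perp$, which can equal $c$.

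In this work, we determine the rate which should take the place of $c$ in Theorem~\ref{th:tam}. Write $c=\cos\theta$ with $\theta\in(0,\pi/2)$, put $\vartheta:=\max\{\theta,\pi/n\}$, and define
\begin{equation}\label{eq:rho}
\begin{gathered}
 g_n(c):=\cos\theta\,\cos^{n-1}\Bigl(\frac{\theta}{n-1}\Bigr),\qquad
 h_n(c):=\cos\vartheta\,\cos^{n-1}\Bigl(\frac{\pi-\vartheta}{n-1}\Bigr),\\
 \rho_n(c):=\frac{g_n(c)+h_n(c)}{2-g_n(c)+h_n(c)}.
\end{gathered}
\end{equation}
We prove that, over all families of $n$ affine subspaces with angle constant $c$, the worst-case rate of Algorithm~\ref{a:gk} started in $M_n$ is exactly $\rho_n(c)$, and that of cyclic projections is exactly $g_n(c)$. Since
\[
 \rho_n(c)<g_n(c)<c,
\]
the line search strictly improves the worst case for any number of subspaces. Starting in $M_n$ costs one projection and does not change the solution. For other starting points, we obtain the upper bound $\rho_{n+1}(c)<c$.

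The main idea is that a sweep of projections can be replaced by a sweep along lines in which all the angles in \eqref{eq:c} are concentrated in a single step. This locates the numerical range of the linear part of $Q$. Section~\ref{s:prelim} introduces the notation for this argument, and Section~\ref{s:linear} carries it out. The main theorem is proved in Section~\ref{s:affine}. Section~\ref{s:ext} treats the unaccelerated method and searches with memory, and Section~\ref{s:examples} gives examples.

\section{Preliminaries}\label{s:prelim}
Let $Q':=P_{M_n'}\cdots P_{M_1'}$. Projectors commute with translations, and hence
\begin{equation}\label{eq:trans}
 Q(x)-x^*=Q'(x-x^*)\quad\forall x\in\Hilbert,\ \forall x^*\in M.
\end{equation}
We shall also work in complex Hilbert spaces, with inner products linear in the first argument. The \emph{numerical range} of a bounded operator $T$ on such a space is $W(T):=\{\langle Tx,x\rangle:\|x\|=1\}$. For an operator on a real space, $W(T)$ means the numerical range of its complexification. For real $a\leq b$, let $D[a,b]\subseteq\mathbb{C}$ be the closed disc with diameter $[a,b]$. Two such discs are nested whenever their diameters are.

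\begin{proposition}[Invariance of the angles]\label{p:inv}
Let $L_1,\dots,L_n$ be closed linear subspaces of a real or complex Hilbert space.
\begin{enumerate}[(a)]
\item Let $N$ be a closed linear subspace of $\bigcap_iL_i$. Then $P_{L_i}$ is the identity on $N$, and its restriction to $N^\perp$ is the projector onto $L_i\cap N^\perp$. The families $(L_i)$ and $(L_i\cap N^\perp)$ have the same angle constant.
\item In the real case, complexification does not change the angle constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(a): We have $L_i=N\oplus(L_i\cap N^\perp)$. If $A,B\supseteq N$, then $A\cap(A\cap B)^\perp$ is unchanged when $A$ and $B$ are both intersected with $N^\perp$.
(b): By \cite[Lemma~9.5]{D}, $c(A,B)=\|P_AP_B-P_{A\cap B}\|$, and complexification preserves operator norms.
\end{proof}

In particular, $Q'$ maps $(M')^\perp$ into the subspace
\[
 X:=M_n'\cap(M')^\perp,
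\]
so $X$ is invariant under $Q'$.

\begin{definition}
A \emph{path of length $m$} from $u_0$ to $u_m$ in a complex Hilbert space is a tuple $(u_0,\dots,u_m)$ of unit vectors. Its \emph{links} are the numbers $\langle u_{j-1},u_j\rangle$ for $j=1,\dots,m$, and its \emph{value} is their product.
\end{definition}

\begin{proposition}[Reordering links]\label{p:swap}
Given a path in a complex Hilbert space $\K$ and a permutation of its links, there is a path in $\K$ with the same endpoints and the permuted links.
\end{proposition}
\begin{proof}
It suffices to exchange the two links of a path $(u,v,w)$. Let $E$ be the span of these three vectors, and let $J$ be complex conjugation of coordinates in an orthonormal basis of $E$. Then $\langle Jx,Jy\rangle=\langle y,x\rangle$ for $x,y\in E$. The pairs $(Jw,Ju)$ and $(u,w)$ therefore have the same Gram matrix, so some unitary operator $U$ on $E$ satisfies $UJw=u$ and $UJu=w$. The unit vector $v':=UJv$ has $\langle u,v'\rangle=\langle v,w\rangle$ and $\langle v',w\rangle=\langle u,v\rangle$.
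\end{proof}

\begin{proposition}[The constants]\label{p:const}
Let $n\geq2$ and $c=\cos\theta\in(0,1)$. Denote the numbers in \eqref{eq:rho} by $g$, $h$ and $\rho$.
\begin{enumerate}[(a)]
\item For every $\tau\in[\theta,\pi/2)$,
\[
 \cos\tau\,\cos^{n-1}\Bigl(\frac{\tau}{n-1}\Bigr)\leq g\quad\text{and}\quad
 \cos\tau\,\cos^{n-1}\Bigl(\frac{\pi-\tau}{n-1}\Bigr)\leq h.
\]
\item $0\leq h<g$ and $0<\rho<g<c$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a): The first function decreases in $\tau$. For $n=2$, the second is $-\cos^2\tau$, and $h=0$. For $n\geq3$, the second is positive with logarithmic derivative $\tan\frac{\pi-\tau}{n-1}-\tan\tau$. It thus increases up to $\pi/n$ and decreases afterwards, so its maximum on $[\theta,\pi/2)$ is attained at $\vartheta$.

(b): Clearly $0<g<c$, and $h=0$ if $n=2$. If $n\geq3$, then $\theta\leq\vartheta<\pi/2<\pi-\vartheta$, which gives $0<h<g$. Finally, $g-\rho=(g-h)(1-g)/(2-g+h)>0$.
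\end{proof}

\section{The Numerical Range for Linear Subspaces}\label{s:linear}
In this section, we show that $W(Q'|_X)\subseteq D[-h_n(c),g_n(c)]$. Numerical ranges of products of projectors have been studied before; see Klaja~\cite{K} for two projectors and Badea \& Seifert~\cite{BS} for applications to cyclic projections. When no condition is placed on the angles, the union of these ranges was found by Swartworth et al.~\cite{SNWKJ}. The same region arises as the set of values of closed paths, which are known as Bargmann invariants~\cite{PGNG,X}. Our task is to bring in the angle constant.

The first lemma refines the induction behind Theorem~\ref{th:ssw}. Reordering the links at each stage allows a single link to carry the whole constant $c$.

\begin{lemma}\label{l:path}
Let $n\geq2$, and let $L_1,\dots,L_n$ be closed linear subspaces of a complex Hilbert space $\K$ with $\bigcap_iL_i=\{0\}$ and angle constant $c$. Write $P_i:=P_{L_i}$. Let $y\in L_1$ and $x\in L_n$ be unit vectors such that $\zeta:=\langle P_n\cdots P_1y,x\rangle\neq0$. Then there is a path of length $n-1$ in $\K$ from $y$ to $x$ which has value $\zeta$ and a link of modulus at most $c$.
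\end{lemma}
\begin{proof}
For $n=2$, take the path $(y,x)$. Now let $n\geq3$, and assume the result for $n-1$ subspaces. Put $N:=L_2\cap\dots\cap L_n$, and let $\tilde c$ be the angle constant of $L_2,\dots,L_n$, so that $1-c^2=(1-c_1^2)(1-\tilde c^2)$. Decompose
\[
 y=u+v,\qquad x=p+q,\qquad u,p\in N,\quad v,q\in N^\perp.
\]
Since $L_1\cap N=\{0\}$, we have $\|u\|\leq c_1$, and so $\|v\|^2\geq1-c_1^2$. By Proposition~\ref{p:inv}(a),
\[
 \zeta=\langle u,p\rangle+\tilde\zeta,\quad\text{where}\quad\tilde\zeta:=\langle P_n\cdots P_2v,q\rangle.
\]
We claim that there are $v_0=v,v_1,\dots,v_{n-2}\in N^\perp$ with
\begin{equation}\label{eq:chain}
 \langle v_{j-1},v_j\rangle=\|v_j\|^2\quad(1\leq j\leq n-2),\qquad
 \|v_1\|\leq\tilde c\,\|v\|,\qquad
 \langle v_{n-2},q\rangle=\tilde\zeta.
\end{equation}
If $\tilde\zeta=0$, take $v_j:=0$ for $j\geq1$. Otherwise, $P_2v\in L_2\cap N^\perp$ and $q\in L_n\cap N^\perp$ are nonzero. The subspaces $L_2\cap N^\perp,\dots,L_n\cap N^\perp$ have trivial intersection and angle constant $\tilde c$. By the induction hypothesis, there is a path of length $n-2$ in $N^\perp$ from $P_2v/\|P_2v\|$ to $q/\|q\|$ with value $\tilde\zeta/(\|P_2v\|\|q\|)$ and a link of modulus at most $\tilde c$. Place $v/\|v\|$ in front of this path, which adds the link $\|P_2v\|/\|v\|$. Proposition~\ref{p:swap} then gives a path $(a_0,\dots,a_{n-1})$ in $N^\perp$ from $v/\|v\|$ to $q/\|q\|$ with value $\tilde\zeta/(\|v\|\|q\|)$ and $|\langle a_0,a_1\rangle|\leq\tilde c$. The vectors $v_j:=\langle v_{j-1},a_j\rangle a_j$ satisfy \eqref{eq:chain}, which proves the claim.

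Put $y_j:=u+v_j$ for $0\leq j\leq n-2$. Then $y_0=y$, and \eqref{eq:chain} gives $\langle y_{j-1},y_j\rangle=\|y_j\|^2$, $\langle y_{n-2},x\rangle=\zeta$ and
\[
 \|y_1\|^2\leq\|u\|^2+\tilde c^2\|v\|^2=1-(1-\tilde c^2)\|v\|^2\leq c^2.
\]
The norms $\|y_j\|$ are nonincreasing and $\zeta\neq0$, so no $y_j$ vanishes. The path
\[
 \bigl(y_0,\ y_1/\|y_1\|,\ \dots,\ y_{n-2}/\|y_{n-2}\|,\ x\bigr)
\]
has links $\|y_j\|/\|y_{j-1}\|$ for $1\leq j\leq n-2$, followed by $\zeta/\|y_{n-2}\|$. Its value is $\zeta$, and its first link is $\|y_1\|\leq c$.
\end{proof}

The second lemma bounds the value of a path in terms of its endpoints. Its proof uses the device of giving all links the same argument, which is familiar from the study of Bargmann invariants~\cite{PGNG,X}.

\begin{lemma}\label{l:disc}
Let $m\geq2$ and $\tau\in(0,\pi/2)$. The value of any path $(u_0,\dots,u_m)$ with $\langle u_0,u_m\rangle=\cos\tau$ lies in $D[-b,a]$, where
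\[
 a:=\cos^m\frac{\tau}{m},\qquad b:=\cos^m\frac{\pi-\tau}{m}.
\]
\end{lemma}
\begin{proof}
We construct a curve $\Gamma$ from $a$ to $-b$, show that it encloses the values of all such paths in the upper half-plane, and then show that it lies in the disc.

\emph{Step 1: the curve.} For $\chi\in[0,\pi]$, define $\beta\in[\frac\tau m,\frac{\pi-\tau}m]$ and $\kappa\geq0$ by
\begin{equation}\label{eq:beta}
 \cos m\beta+\ii\kappa\sin m\beta=e^{\ii\chi}\cos\tau.
\end{equation}
Note that $0<\beta<\pi/m\leq\pi/2$. Define $r>0$ and $\delta\in[0,\pi/2)$ by
\begin{equation}\label{eq:omega}
 \omega:=\cos\beta+\ii\kappa\sin\beta=re^{\ii\delta},
\end{equation}
and put
\[
 R:=r^m,\qquad \phi:=\chi-m\delta,\qquad \Gamma:=Re^{\ii\phi}.
\]
All of these are smooth functions of $\chi$. At $\chi=0$ and $\chi=\pi$ we have $\kappa=\delta=0$, so that $\phi(0)=0$, $\phi(\pi)=\pi$, $\Gamma(0)=a$ and $\Gamma(\pi)=-b$. On $(0,\pi)$, both $\kappa$ and $\delta$ are positive.

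Differentiating the real part of \eqref{eq:beta} gives $m\beta'=\kappa$, so $\beta$ is increasing. Taking moduli in \eqref{eq:beta} and \eqref{eq:omega} gives
\begin{equation}\label{eq:r}
 1-\kappa^2=\frac{\sin^2\tau}{\sin^2m\beta},\qquad
 r^2=1-\sin^2\tau\,\frac{\sin^2\beta}{\sin^2m\beta}.
\end{equation}
Since $s\mapsto s\cot s$ decreases on $(0,\pi)$, logarithmic differentiation shows that
\begin{equation}\label{eq:mono}
 \beta\mapsto\frac{\sin j\beta}{\sin m\beta}\ \text{ is positive and increasing on }(0,\pi/m)\qquad(1\leq j<m).
\end{equation}
Hence $r<1$, and $r$ is a decreasing function of $\chi$.

\emph{Step 2: the curve encloses the values.} Let $\Pi$ be the value of the path. We may assume that $\Pi\neq0$. Reversing the path conjugates its value, so we may also assume that $\arg\Pi\in[0,\pi]$. By continuity, we can fix $\chi$ with $\phi(\chi)=\arg\Pi$.

Multiply $u_1,\dots,u_m$ in turn by unimodular scalars so that every link has argument $-\delta$. The value becomes $|\Pi|e^{-\ii m\delta}=e^{-\ii\chi}\Pi$. The inner product of the endpoints changes by the same factor as the value, and so becomes $e^{-\ii\chi}\cos\tau$. Now measure angles in the real inner product $\Re\langle\cdot,\cdot\rangle$. By \eqref{eq:beta}, the new endpoints make the angle $m\beta$. The angles $\alpha_1,\dots,\alpha_m$ between consecutive vectors lie in $[0,\pi/2)$ and satisfy $\prod_j\cos\alpha_j=|\Pi|\cos^m\delta$. The triangle inequality on the unit sphere gives $\sum_j\alpha_j\geq m\beta$. As $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we obtain
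\[
 |\Pi|\cos^m\delta\leq\cos^m\beta=R\cos^m\delta.
\]
Thus $\Pi$ lies on the segment from $0$ to $\Gamma(\chi)$. Since $0\in D[-b,a]$, it remains to show that this disc contains the curve.

\emph{Step 3: distance from the centre.} Let $d:=(a-b)/2>0$ and
\[
 F:=|\Gamma-d|^2=R^2-2dR\cos\phi+d^2.
\]
Let $\chi\in(0,\pi)$. Differentiate $r\cos\delta=\cos\beta$, and use $m\beta'\sin\beta=\kappa\sin\beta=r\sin\delta$. This gives $mr'\cos\delta=-r\phi'\sin\delta$, that is, $R\phi'=-R'\cot\delta$. Consequently,
\begin{equation}\label{eq:F}
 F'=2RR'(1-dG),\quad\text{where}\quad
 G:=\frac{\sin(\phi+\delta)}{R\sin\delta}=\frac{\Im(e^{\ii\chi}\omega^{1-m})}{\Im\omega}.
\end{equation}
Step 4 shows that $G$ is nondecreasing. Since $R'\leq0$, it then follows from \eqref{eq:F} that, for some $\chi_0\in[0,\pi]$, $F$ is nonincreasing on $[0,\chi_0]$ and nondecreasing on $[\chi_0,\pi]$. Hence $F\leq F(0)=F(\pi)=(a+b)^2/4$, as required.

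\emph{Step 4: $G$ is nondecreasing.} Put $\omega_j:=\cos j\beta+\ii\kappa\sin j\beta$, so that $\omega_1=\omega$ and $\omega_m=e^{\ii\chi}\cos\tau$. The addition formulae give
\[
 \omega_{j+1}-\omega\,\omega_j=-(1-\kappa^2)\sin\beta\,\sin j\beta.
\]
Dividing by $\omega^j$ and summing over $j=1,\dots,m-1$ yields
\[
 \omega_m\omega^{1-m}=\omega-(1-\kappa^2)\sum_{j=1}^{m-1}\omega^{-j}\sin\beta\,\sin j\beta.
\]
Let $U_{j-1}$ be the Chebyshev polynomial with $U_{j-1}(\cos s)=\sin js/\sin s$. Taking imaginary parts and using \eqref{eq:r}, we find
\begin{equation}\label{eq:G}
 G\cos\tau=1+\sin^2\tau\sum_{j=1}^{m-1}\Bigl(\frac{\sin j\beta}{\sin m\beta}\Bigr)^2\cdot\frac1{r^{j+1}}\cdot\frac{U_{j-1}(\cos\delta)}{U_{j-1}(\cos\beta)}.
\end{equation}
By Step 1, the first two factors of each summand are positive and increasing in $\chi$. For the third, recall that the zeros $\xi_l=\cos(l\pi/j)$, $1\leq l<j$, of $U_{j-1}$ are symmetric about $0$. Since $\beta<\pi/j$, they satisfy $|\xi_l|<\cos\beta<\cos\beta/r=\cos\delta$. The third factor is therefore positive, and its square equals
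\[
 \prod_{l=1}^{j-1}\frac{r^{-2}\cos^2\beta-\xi_l^2}{\cos^2\beta-\xi_l^2}
 =\prod_{l=1}^{j-1}\Bigl(1+\frac{r^{-2}-1}{1-\xi_l^2/\cos^2\beta}\Bigr).
\]
This is nondecreasing in $\chi$, because $r<1$ and both $r$ and $\cos\beta$ decrease. By \eqref{eq:G}, the proof is complete.
\end{proof}

\begin{theorem}[Numerical range of a sweep]\label{th:range}
Let $M_1,\dots,M_n$ be closed affine subspaces of $\Hilbert$ with $M\neq\emptyset$ and angle constant $c\in(0,1)$. Then
\[
 W(Q'|_X)\subseteq D[-h_n(c),g_n(c)].
\]
\end{theorem}
\begin{proof}
Let $\K$ and $L_i$ be the complexifications of $(M')^\perp$ and $M_i'\cap(M')^\perp$, and let $P_i:=P_{L_i}$. By Proposition~\ref{p:inv}, the $L_i$ have trivial intersection and angle constant $c=\cos\theta$. Every point of $W(Q'|_X)$ has the form $\zeta=\langle P_n\cdots P_1x,x\rangle$ for a unit vector $x\in L_n$. The disc contains $0$, so assume that $\zeta\neq0$.

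Apply Lemma~\ref{l:path} to $y:=P_1x/\|P_1x\|$ and $x$, and place $x$ in front of the resulting path. As $\langle x,y\rangle=\|P_1x\|$, we obtain a path $(u_0,\dots,u_n)$ with $u_0=u_n=x$, value $\zeta$, and a link of modulus at most $c$. By Proposition~\ref{p:swap}, we may take this to be the last link. Multiplying $u_{n-1}$ by a unimodular scalar leaves the value unchanged, so we may further assume that $\langle u_{n-1},u_0\rangle=\cos\tau$ with $\tau\in[\theta,\pi/2)$.

If $n=2$, then $\zeta=\cos^2\tau\in[0,g_2(c)]$. If $n\geq3$, then Lemma~\ref{l:disc} applied to $(u_0,\dots,u_{n-1})$ gives
\[
 \zeta\in D\Bigl[-\cos\tau\,\cos^{n-1}\Bigl(\frac{\pi-\tau}{n-1}\Bigr),\ \cos\tau\,\cos^{n-1}\Bigl(\frac{\tau}{n-1}\Bigr)\Bigr],
\]
and Proposition~\ref{p:const}(a) finishes the proof.
\end{proof}

\section{The Exact Rate for Affine Subspaces}\label{s:affine}
For $n\geq3$, a single step of Algorithm~\ref{a:gk} may reduce the error by exactly the factor $c$ (see Section~\ref{s:examples}). A better rate must therefore come from treating several steps together. The tool for this is a variant of the estimate $\|T^k\|\leq2\rho^k$ for operators with $W(T)\subseteq D[-\rho,\rho]$. That estimate follows from Berger's theorem~\cite{Be}; see Eiermann~\cite{E} for its use with iterative methods.

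\begin{lemma}\label{l:power}
Let $T$ be a bounded linear operator on a real Hilbert space with $W(T)\subseteq D[-\rho,\rho]$, where $\rho>0$. Suppose that the sequence $(e_k)$ satisfies
\begin{equation}\label{eq:orth}
 \langle Te_k-e_{k+1},e_{k+1}\rangle=0\quad\forall k\geq0.
\end{equation}
Then $\|e_k\|\leq2\rho^k\|e_0\|$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Fix $k\geq1$. Put $v_j:=\rho^{-j}e_j$ for $j<k$ and $v_k:=\frac12\rho^{-k}e_k$. In the complexification, let $V(s):=\sum_{j=0}^k\exp(\ii js)v_j$. Then
\[
 \sum_{j=0}^{k-1}\langle Tv_j,v_{j+1}\rangle
 =\frac1{2\pi}\int_0^{2\pi}\exp(\ii s)\langle TV(s),V(s)\rangle\,ds
 \leq\frac{\rho}{2\pi}\int_0^{2\pi}\|V(s)\|^2\,ds
 =\rho\sum_{j=0}^k\|v_j\|^2.
\]
By \eqref{eq:orth}, the left-hand side equals $\rho\sum_{j=1}^{k-1}\|v_j\|^2+2\rho\|v_k\|^2$. Cancelling common terms leaves $\|v_k\|^2\leq\|v_0\|^2$, which is the claim.
\end{proof}

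\begin{theorem}[Exact rate of Gearhart--Koshy acceleration]\label{th:main}
Let $n\geq2$ and $c\in(0,1)$. Let $M_1,\dots,M_n$ be closed affine subspaces of $\Hilbert$ with $M\neq\emptyset$ and angle constant $c$, and let $(x_k)$ be generated by Algorithm~\ref{a:gk}.
\begin{enumerate}[(a)]
\item If $x_0\in M_n$, then
\[
 \|x_k-P_M(x_0)\|\leq2\rho_n(c)^k\|x_0-P_M(x_0)\|\quad\forall k\in\mathbb{N}.
\]
\item For arbitrary $x_0\in\Hilbert$, the same bound holds with $\rho_{n+1}(c)$ in place of $\rho_n(c)$.
\item The rate in (a) is best possible. There are $n$ two-dimensional subspaces of $\mathbb{R}^4$ with angle constant $c$, and a point $x_0\in M_n\setminus M$, for which
\[
 \|x_k-P_M(x_0)\|=\rho_n(c)^k\|x_0-P_M(x_0)\|\quad\forall k\in\mathbb{N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $g$, $h$ and $\rho$ for the numbers in \eqref{eq:rho}, and put $t:=2/(2-g+h)$. Then
\begin{equation}\label{eq:t}
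 1-t(1-g)=\rho,\qquad 1-t(1+h)=-\rho.
\end{equation}

(a): Let $x^*:=P_M(x_0)$ and $e_k:=x_k-x^*$. Since $x_0\in M_n$, we have $e_0\in X$. By \eqref{eq:trans} and the invariance of $X$, all $e_k$ lie in $X$. Consider the operator $T:=(1-t)I+tQ'|_X$. Theorem~\ref{th:range} and \eqref{eq:t} give $W(T)\subseteq D[-\rho,\rho]$.

By \eqref{eq:trans}, the point $x^*+Te_k=(1-t)x_k+tQ(x_k)$ belongs to $\aff\{x_k,Q(x_k)\}$. By Theorem~\ref{th:tam}, $x_{k+1}$ is the projection of $x^*$ onto this affine set. Hence $x_{k+1}-x^*$ is orthogonal to $x^*+Te_k-x_{k+1}$. This is \eqref{eq:orth}, and Lemma~\ref{l:power} gives the bound.

(b): Append the set $M_{n+1}:=\Hilbert$. This changes neither $M$ nor the iterates. It also preserves the angle constant, because $c(M_n',\Hilbert)=0$. Now apply (a) to the $n+1$ sets.

(c): Let $\ell(\alpha)\subseteq\mathbb{R}^2$ be the line spanned by $(\cos\alpha,\sin\alpha)$. With $\theta$ and $\vartheta$ as in \eqref{eq:rho}, define
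\begin{equation}\label{eq:example}
 M_i:=\ell\Bigl(\frac{i\,\theta}{n-1}\Bigr)\times\ell\Bigl(\frac{i\,(\pi-\vartheta)}{n-1}\Bigr)\quad(1\leq i<n),\qquad
 M_n:=\ell(0)\times\ell(0).
\end{equation}
Then $M_{n-1}\cap M_n=\{0\}$, so $M=\{0\}$ and $c_i=0$ for $i<n-1$. Also $c_{n-1}=\max\{\cos\theta,\cos\vartheta\}=c$. The angle constant is therefore $c$. Following the projections in each factor gives
\[
 Q(\xi,0,\eta,0)=(g\xi,0,-h\eta,0).
\]
Suppose that $x_k=(\xi,0,\eta,0)$ with $(1-g)\xi^2=(1+h)\eta^2>0$. The exact line search then has step size
\[
 t_k=\frac{\langle x_k-Q(x_k),x_k\rangle}{\|x_k-Q(x_k)\|^2}
 =\frac{(1-g)\xi^2+(1+h)\eta^2}{(1-g)^2\xi^2+(1+h)^2\eta^2}=t.
\]
By \eqref{eq:t}, $x_{k+1}=(\rho\xi,0,-\rho\eta,0)$, which has the same form. Thus $x_0:=(\sqrt{1+h},0,\sqrt{1-g},0)$ gives $\|x_k\|=\rho^k\|x_0\|$ for all $k$.
\end{proof}

Together, Theorems~\ref{th:tam} and~\ref{th:main} show that the factors $f_i$ can be chosen independently of the iterates, with
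\[
 \prod_{i=1}^kf_i=\min\bigl\{1,\ 2(\rho_{n+1}(c)/c)^k\bigr\}.
\]
This product decays geometrically by Proposition~\ref{p:const}(b). Since $P_MP_{M_n}=P_M$, the better rate in (a) is available for every problem: replace $x_0$ by $P_{M_n}(x_0)$. If this initial projection is omitted, then (b) and (c) place the worst-case rate between $\rho_n(c)$ and $\rho_{n+1}(c)$. We do not determine its exact value in that case.

\section{Extensions to Related Schemes}\label{s:ext}
To conclude that the line search helps in the worst case, we need the true worst-case rate of cyclic projections, for which Theorem~\ref{th:ssw} is only an upper bound. For $n=2$, this rate is $c^2=g_2(c)$~\cite{KW}. For $n\geq3$, Kayalar \& Weinert~\cite{KW} and Deutsch \& Hundal~\cite{DH} refined Theorem~\ref{th:ssw} by using further angles. The next result gives the best rate which depends on $n$ and $c$ alone.

\begin{theorem}[Exact rate of cyclic projections]\label{th:cp}
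Under the assumptions of Theorem~\ref{th:main}, every $x_0\in\Hilbert$ satisfies
\[
 \|Q^k(x_0)-P_M(x_0)\|\leq2c\,g_n(c)^{k-1}\|x_0-P_M(x_0)\|\quad\forall k\geq1.
\]
For the subspaces in \eqref{eq:example} and $x_0=(1,0,0,0)\in M_n$, the left-hand side equals $g_n(c)^k$.
\end{theorem}
\begin{proof}
Let $g:=g_n(c)$ and $T:=Q'|_X$. Theorem~\ref{th:range} and Proposition~\ref{p:const}(b) give $W(T)\subseteq D[-g,g]$. The vectors $e_k:=Q^{k+1}(x_0)-P_M(x_0)$ lie in $X$ and satisfy $e_{k+1}=Te_k$, so Lemma~\ref{l:power} gives $\|e_k\|\leq2g^k\|e_0\|$. By Theorem~\ref{th:ssw}, $\|e_0\|\leq c\|x_0-P_M(x_0)\|$. In the example, $Q(x_0)=gx_0$ and $P_M(x_0)=0$.
\end{proof}

The upper bounds of Theorem~\ref{th:main} also apply to the affine searches of \cite{R,HR,WSHX}, provided that the order of the sets is fixed. The memory may be truncated or restarted in any way. We make no claim of sharpness for these schemes.

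\begin{proposition}[Affine searches]
Suppose that, for every $k$, $x_{k+1}$ is the point nearest to $P_M(x_0)$ in the affine hull of $x_k$, $Q(x_k)$ and any subset of $\{x_0,\dots,x_{k-1}\}$. Then the bounds in Theorem~\ref{th:main}(a) and (b) hold for $(x_k)$.
\end{proposition}
\begin{proof}
Let $x_0\in M_n$, and use the notation from the proof of Theorem~\ref{th:main}(a). By induction, each search space lies in $x^*+X$, so $e_k\in X$. The $k$th search space contains $x^*+Te_k$, so \eqref{eq:orth} holds and Lemma~\ref{l:power} applies. For general $x_0$, append $M_{n+1}:=\Hilbert$ as before.
\end{proof}

\section{Examples}\label{s:examples}
We close by evaluating the rates in some special cases. For $n=2$, formula \eqref{eq:rho} recovers the rate $\rho_2(c)=c^2/(2-c^2)$ of \cite{BBNPW,B}. For $n=3$, it gives $g_3(c)=c(1+c)/2$ and
\[
 \rho_3(c)=\begin{cases}
 \dfrac{c}{2-c^2}&\text{if }0<c\leq\frac12,\\[2ex]
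 \dfrac{(1+2c)^2}{18-(1+2c)^2}&\text{if }\frac12\leq c<1.
 \end{cases}
\]
At $c=1/2$, for instance, Theorem~\ref{th:tam} guarantees the rate $1/2$. The true worst-case rates are $3/8$ without the line search and $2/7$ with it.

The next example concerns the factor $2$ in Theorem~\ref{th:main}. Let $n\geq3$ and $\Hilbert=\mathbb{R}^2$, and take
\[
 M_1=\dots=M_{n-2}=\ell(0),\qquad M_{n-1}=\ell(\theta),\qquad M_n=\mathbb{R}^2,\qquad x_0=(1,0).
\]
The angle constant is $c=\cos\theta$, and $M=\{0\}$. Here $t_0=1$ and $\|x_1\|=c$, so the first step gains nothing over Theorem~\ref{th:ssw}. For $n=3$ and $c\leq1/2$, we get $\|x_1\|=(2-c^2)\rho_3(c)\|x_0\|$. Letting $c\to0$ shows that $2$ cannot be replaced by a smaller absolute constant.

Finally, consider small angles. For fixed $n$ and $c\to1$, expanding \eqref{eq:rho} gives
\[
 1-g_n(c)\sim\frac{n}{n-1}\,(1-c),\qquad
 1-\rho_n(c)\sim\frac{n}{n-1}\cdot\frac{2}{1+\cos^n(\pi/n)}\,(1-c).
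\]
In this limit, the line search multiplies the worst-case number of sweeps per digit of accuracy by exactly $\frac12\bigl(1+\cos^n(\pi/n)\bigr)$. Table~\ref{t:rates} lists some values. For fixed $c$ and $n\to\infty$, on the other hand, $g_n(c)$, $h_n(c)$ and $\rho_n(c)$ all tend to $c$. The rate $c$ in Theorem~\ref{th:tam} is therefore the best one which does not depend on the number of subspaces.

\begin{table}[ht]
\centering
\caption{Worst-case sweeps per digit of accuracy as $c\to1$, as a fraction of the number predicted by the rate $c$.}\label{t:rates}
\begin{tabular}{lcccc}
\toprule
 & $n=2$ & $n=3$ & $n=4$ & $n=6$\\
\midrule
Cyclic projections & $1/2$ & $2/3$ & $3/4$ & $5/6$\\
Algorithm~\ref{a:gk} with $x_0\in M_n$ & $1/4$ & $3/8$ & $15/32$ & $455/768$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
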